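# Efficient estimation of occupation probability curves for coarsened multistate processes without rate conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate counterfactual occupation probabilities of a non-Markov multistate process in continuous time, under baseline treatment assignment and history-dependent right censoring. Existing efficiency theory for the one-step estimator assumes product rates for the nuisance estimators and a negligible integral of one nuisance error against another. We remove both assumptions by fitting the nuisance parameters sequentially. Given two working models of limited size, one for the coarsening probabilities and one for the outcome regression, the estimator is uniformly root-$n$ consistent and attains the nonparametric efficiency bound whenever either model is correct. If the coarsening model is correct, whole occupation curves are estimated efficiently in the supremum norm. The entropy condition on the working models cannot be relaxed by more than a logarithmic factor.

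## 1. Introduction

A patient who falls ill, recovers and relapses traces a path through a finite set of states. The probability of being in state $j$ at time $t$ under a given treatment is a basic summary of such paths, and its integral is the expected length of stay. In observational data the path may be hidden because the patient receives another treatment, or because the patient leaves the study for reasons that depend on the history so far.

Building on Robins & Rotnitzky (1992) and Hubbard et al. (2000), Maltzahn et al. (2026) derived the efficient influence function for this problem. Their main large-sample result is that the one-step estimator is efficient under positivity, a Donsker condition involving all nuisance estimators, product rate conditions, and
$$
\Big\|\int(\hat\eta-\eta_0)\,\mathrm d(\hat\Lambda-\Lambda_0)\Big\|=o_p(n^{-1/2}).\tag{1}
$$
Here $\eta_0$ is the regression of the outcome on the history, and $\Lambda_0$ is the cumulative censoring hazard. They leave open how (1) can be guaranteed. Ying (2023) assumes either a similar condition or asymptotically linear nuisance estimators. Sandqvist (2026) obtains a product bound from rates for $\hat\eta$ and for the hazard itself. Such rates are hard to justify when the process is not Markov and the baseline hazard is unspecified.

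In this paper we show that neither (1) nor any rate condition is needed. Theorem 1 gives efficiency and a finite-sample root-$n$ bound when just one working model is correct. The coarsening model need only restrict cumulative probabilities, so a Cox model with an arbitrary bounded baseline hazard is allowed. Theorem 2 extends efficiency from a fixed time to whole curves. Theorem 3 shows that the size condition is nearly sharp.

The closest results that restrict only one nuisance parameter concern baseline covariates. Hirshberg & Wager (2021) obtain efficiency from a Donsker condition on the regression, and Pham et al. (2023) adapt their balancing method to survival outcomes. Wang & Shah (2020) allow an arbitrary regression under a sparse logistic propensity model, and Gu et al. (2026) treat general regression classes. Fitting one nuisance parameter to remove sensitivity to the other is also the principle of Uehara et al. (2020). For multistate data, Mao (2026) shows that the Aalen–Johansen estimator is an augmented weighted estimator that is exactly insensitive to the marginal censoring function. We obtain approximate insensitivity over infinite-dimensional, history-dependent models, with bounds that do not grow as the time grid is refined.

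The main tool is defensive forecasting (Vovk et al., 2005), a relative of Blackwell's (1956) approachability. Its use with smooth norms, and the correction term involving $1-2q$ in §3.1, come from Vovk (2007a,b). Fitting nuisance parameters on earlier subjects to obtain a martingale follows van der Laan & Lendle (2014).

Section 2 describes the data and the working models. Section 3 defines the estimators and states their properties. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Influence function and working models

### 2.1. Data, target and identification

Fix a treatment level $a$ and scale follow-up to $[0,1]$. Let $X(u)=\{W,Z_a(u),L_a(u)\}$ be the càdlàg counterfactual process of baseline covariates, state and time-varying covariates, frozen at absorption. The initial values are included in $W$. The history at time $u$ is $x(u)=\{u,X(\cdot\wedge u)\}$, and it generates the $\sigma$-field $\mathcal X_u$. A *process* is a Borel function $f$ of the history, and we write $f(u)$ for $f\{x(u)\}$.

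The target is $\psi=E(H)$, where $H\in[0,1]$ is a function of $X$. The occupation probability corresponds to $H=1\{Z_a(t)=j\}$.

Let $A$ be the treatment received and $C$ the censoring time, with $C=\infty$ if absorption comes first. Put $R(u)=1\{A=a,\,C>u\}$. For each of $n$ independent subjects we observe $W$, $R$ and, if $A=a$, the path up to $C\wedge1$.

We treat assignment to another arm as censoring at time zero. Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at zero. For a process $\lambda$, put
$$
w_\lambda(u)=\exp\int_{[0,u]}\lambda\,\mathrm d\nu .
$$

**Assumption 1 (coarsening at random and positivity).** There is a process $\lambda_0$ with values in $[0,b]$, where $b$ is known, such that $\mathrm{pr}\{R(u)=1\mid X\}=1/w_0(u)$ for all $u$, where $w_0=w_{\lambda_0}$.

Thus $\exp\{-\lambda_0(0)\}$ is the propensity score, $\lambda_0(u)$ is the censoring hazard for $u>0$, and $w_0\le B=e^{2b}$. Apart from the bound $b$, this is the setting of Maltzahn et al. (2026).

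### 2.2. Efficient influence function

Let $\eta_0(u)$ be a jointly measurable version of $E(H\mid\mathcal X_u)$. With the convention $R(0-)=w(0-)=1$, define
$$
\mu(w,\eta)=R(1)w(1)H-\int_{[0,1]}\eta\,\mathrm d(Rw),\qquad \mu_0=\mu(w_0,\eta_0).
$$
The nonparametric efficient influence function is $\mu_0-\psi$ (Maltzahn et al., 2026, §2.3). The atom at zero gives the augmentation for treatment, and the rest of the integral gives the augmentation for censoring.

Given $X$, the process $V=Rw_0$ is a martingale with $V(0-)=1$, with $E\{V(u)^2\mid X\}=w_0(u)$, and with total variation at most $2B$. Hence, for bounded measurable $g=g(u,X)$,
$$
E\Big(\int g\,\mathrm dV\,\Big|\,X\Big)=0,\qquad
E\Big\{\Big(\int g\,\mathrm dV\Big)^2\,\Big|\,X\Big\}=\int g^2\,\mathrm dw_0\le B(1+b)\int g^2\,\mathrm d\nu.\tag{2}
$$
We write $\|g\|^2=E\int g^2\,\mathrm d\nu$, and $P_n$ for the sample average.

### 2.3. Working models

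Fix a finite process $\rho\ge1$ that is nondecreasing along every path, and put $\|f\|_\rho=\sup_x|f(x)|/\rho(x)$. The choice $\rho=1$ gives the supremum norm.

Call a nonempty class $\mathcal F$ of right-continuous processes on $[0,1)$ *small* if either of the following holds.

* (a) It is compact under $\|\cdot\|_\rho$, and its covering numbers satisfy $\int_0^1\{\log N(\epsilon,\mathcal F,\|\cdot\|_\rho)\}^{1/2}\,\mathrm d\epsilon<\infty$.
* (b) It is a compact subset of a reproducing kernel Hilbert space whose Borel kernel satisfies $\mathsf K(x,x)\le\rho(x)^2$.

**Assumption 2 (working models).** The working models $\mathcal W$ for $w_0$ and $\mathcal Q$ for $\eta_0$ are small, and $\kappa^2=E\{\rho(1)^2\}<\infty$.

A working model is *correct* if it has a member at $\|\cdot\|$-distance zero from the true process. Assumption 2 does not require correctness. An analyst with no outcome model can take $\mathcal Q=\{0\}$.

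Smallness is used through the following potential function. For a finitely supported signed measure $S$ on histories, write $S(f)=\int f\,\mathrm dS$. Let $\delta_x$ be the unit mass at $x$.

**Lemma 1.** *There are functions $\Phi(S)\ge0$ and $\Phi'(S;x)$ such that $\Phi(0)=0$, the map $t\mapsto\Phi'(S+t\delta_y;x)$ is continuous, and*
$$
\Phi(S+t\delta_x)\le\Phi(S)+t\,\Phi'(S;x)+t^2\rho(x)^2\qquad(t\in\mathbb R).\tag{3}
$$
*There are also a constant $J$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $f,f'$ both in $\mathcal W$ or both in $\mathcal Q$,*
$$
|S(f)|\le J\,\Phi(S)^{1/2},\qquad |S(f)-S(f')|\le\omega(\|f-f'\|_\rho)\,\Phi(S)^{1/2}.\tag{4}
$$

## 3. Estimators of occupation probabilities

### 3.1. Two sequentially fitted estimators

Let $m\ge n$ be a power of two with $m/n\to\infty$. Put $u_0=0$ and $u_k=(k-1)/m$ for $1\le k\le m+1$. The cells are $I_0=\{0\}$, which represents treatment assignment, and $I_k=(u_k,u_{k+1}]$ for $1\le k\le m$. Write
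$$
\nu_k=\nu(I_k),\quad x_k=x(u_k),\quad \rho_k=\rho(x_k),\quad R_0=1,\quad R_k=R(u_k)\ \ (k\ge1).
$$
A *grid process* $g$ takes on $I_k$ a value $g_k$ that depends only on $x_k$. We write $\Delta g_k=g_{k+1}-g_k$. The subject index is omitted where possible.

Subject $i$ comes with pilot grid processes $\tilde\lambda_i\in[0,b]$ and $\tilde\eta_i\in[0,1]$, computed from subjects $1,\dots,i-1$. We visit the subjects in order, and within each subject the cells $k=0,\dots,m$. At each step we choose a prediction $q_k\in[0,1]$ and a hazard $z_k\in[0,b]$. Put $q_{m+1}=H$ and
$$
v_k=\exp\sum_{r<k}\nu_rz_r,\qquad \hat V_k=R_kv_k,\qquad F_k=\sum_{r\le k}\nu_r(\tilde\eta_r-q_r),
$$
$$
s_k=\rho_k^2+\sum_{r\le k}\nu_r,\qquad F_k^*=\min(1,n^{-1/4}s_k).
$$
We keep two running sums over subjects and cells:
$$
\begin{aligned}
(S_1,S_2,S_3,S_4)&=\sum R_{k+1}\Delta q_k\,\big(\delta_{x_k},\,F_k\delta_{x_k},\,F_k^*\delta_{x_k},\,v_{k+1}\big),\\
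(T_1,T_2,T_3)&=\sum\Delta\hat V_k\,\big(\delta_{x_k},\,z_k-\tilde\lambda_k,\,q_k\big).
\end{aligned}
$$
The measures $S_1$ and $T_1$ record sensitivity to the weight and to the regression. The sums $S_2$ and $T_2$ tie the choices to the pilots, $S_3$ keeps the predictions small when $H$ is rarely positive, and $S_4$ and $T_3$ tie the two estimators below to each other.

At a step with $R_k=1$, evaluate these sums over all earlier steps. With $c_0=6+B^2$, define
$$
\begin{aligned}
\Gamma_1&=\Phi'(S_1;x_k)+F_k\Phi'(S_2;x_k)+F_k^*\Phi'(S_3;x_k)+2S_4v_{k+1}+2c_0\rho_k^2(1-2q_k),\\
\Gamma_2&=\Phi'(T_1;x_k)+2T_2(z_k-\tilde\lambda_k)+2T_3q_k .
\end{aligned}
$$
For $k\ge1$, the last term already included in $S$ contains $\Delta q_{k-1}$, so it too depends on $q_k$. Choose $(q_k,z_k)$ so that
$$
\Gamma_1\,(y-q_k)\le0\quad(0\le y\le1),\qquad \Gamma_2\,(z_k-y)\le0\quad(0\le y\le b).\tag{5}
$$
The solutions of (5) are the fixed points of the continuous map that sends $(q_k,z_k)$ to the projection of $(q_k+\Gamma_1,z_k-\Gamma_2)$ onto $[0,1]\times[0,b]$. By Brouwer's theorem they form a nonempty compact set. We take its lexicographically smallest point, which is a measurable choice.

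With the final values of the sums, define
$$
\hat\psi_1(w)=\frac1n\Big\{\sum_iq_{i0}+S_1(w)\Big\},\qquad
\hat\psi_2(\eta)=\frac1n\Big\{\sum_i\hat V_{i,m+1}H_i-T_1(\eta)\Big\}.
$$
Both use only observed data. They are grid versions of the one-step estimator, the first with regression $q$ and the second with hazard $z$.

### 3.2. Nuisance parameter estimators

We need the pilots, members $\hat w\in\mathcal W$ and $\hat\eta\in\mathcal Q$, and a rule that sets $\hat\psi$ equal to $\hat\psi_1(\hat w)$ or $\hat\psi_2(\hat\eta)$. The members and the rule may depend on the whole sample. Only consistency is required.

* (C1) $e_n^2=n^{-1}\sum_iE(\|\tilde\lambda_i-\lambda_0\|^2+\|\tilde\eta_i-\eta_0\|^2)\to0$.
* (C2) If $\mathcal W$ is correct, then $\|\hat w-w_0\|=o_p(1)$. If $\mathcal Q$ is correct, then $\|\hat\eta-\eta_0\|=o_p(1)$. If exactly one is correct, the rule selects the corresponding estimator with probability tending to one.

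These conditions do not restrict the law of the data.

**Lemma 2.** *There are pilots, members and a rule that satisfy* (C1) *and* (C2) *under every law satisfying Assumptions 1 and 2.*

The results below hold for these choices, and for any others that satisfy (C1) and (C2).

### 3.3. Properties of the estimators

*Robustness and efficiency*

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\mathcal W$ or $\mathcal Q$ is correct, then for every $n$,*
$$
E|\hat\psi-\psi|\le c\,\kappa\,n^{-1/2},
$$
*where $c$ depends only on $b$ and $J$.*
2. *If $\mathcal W$ or $\mathcal Q$ is correct, then*
$$
\hat\psi=P_n\mu_0+o_p(n^{-1/2}).
$$
*If $\mathcal W$ is correct, the same expansion holds for $\hat\psi_1(\hat w)$.*
3. *Even if both models are wrong, $\hat\psi$ is consistent, and the sample variance of the $\mu_i(w_{\tilde\lambda_i},\tilde\eta_i)$ is consistent for $\mathrm{var}(\mu_0)$.*

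Thus $\hat\psi$ is efficient when either model is correct, and Wald intervals are asymptotically valid if $\mathrm{var}(\mu_0)>0$. When $\mathcal W$ is correct, the law of $X$ is unrestricted apart from $\kappa<\infty$. When $\mathcal Q$ is correct, $\lambda_0$ may be any process with values in $[0,b]$.

*Whole curves*

Let $H_t=1\{Z_a(t)=j\}$, or more generally let $(H_t)_{0\le t\le1}$ be any family of outcomes in $[0,1]$. Write $\psi(t)=E(H_t)$, and $\mu_{0,t}$ for the corresponding $\mu_0$.

The predictions in §3.1 need not vary regularly with $t$. We therefore estimate increments separately and add them along a chain, a device used for uniform mean estimation by Bartl & Mendelson (2025).

Let $\hat\psi[H]$ denote $\hat\psi_1(\hat w)$ computed for the outcome $H$, with $\mathcal Q=\{0\}$. Put $\hat\psi(0)=\hat\psi[H_0]$, $\hat\psi(1)=\hat\psi[H_1]$ and $\ell_n=\lceil(\log n)^2\rceil$. For $l=1,\dots,\ell_n$, and each odd multiple $t\in(0,1)$ of $2^{-l}$, put $t^-=t-2^{-l}$ and
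$$
\hat\psi(t)=\hat\psi(t^-)+\hat\psi[(H_t-H_{t^-})_+]-\hat\psi[(H_{t^-}-H_t)_+].\tag{6}
$$
Extend $\hat\psi(\cdot)$ to a right-continuous step function.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathcal W$ correct and $E\{\rho(1)^4\}<\infty$. Suppose that $E|H_t-H_s|\le c_1|t-s|^\alpha$ for some, possibly unknown, $c_1$ and $\alpha>0$. Then $\hat\psi(t)=P_n\mu_{0,t}+o_p(n^{-1/2})$ for every $t$, and*
$$
n^{1/2}\{\hat\psi(\cdot)-\psi(\cdot)\}\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty[0,1],
$$
*where $\mathbb G$ is the continuous centred Gaussian process with covariance $\mathrm{cov}(\mu_{0,s},\mu_{0,t})$.*

For occupation probabilities the continuity condition holds with $\alpha=1$ whenever the transition intensities have bounded expectations. The convergence is joint over states and treatment arms, and integration gives efficient estimators of expected length of stay.

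*Size of the working models*

Condition (a) holds if the entropy is $O[\epsilon^{-2}\{\log(1/\epsilon)\}^{-2-\delta}]$ for some $\delta>0$. For slightly larger models even pointwise root-$n$ consistency can fail.

**Theorem 3.** *Let $\mathcal E\ge0$ be nonincreasing with $\limsup_{\epsilon\to0}\epsilon^2\mathcal E(\epsilon)=\infty$, and take $\rho=1$ and $b=1$. There is a compact class $\mathcal W$ with $\log N(\epsilon,\mathcal W,\|\cdot\|_\rho)\le\mathcal E(\epsilon)$ and the following property. For every sequence of estimators $\check\psi_n$ of $\psi=\mathrm{pr}\{Z_a(1)=2\}$, there is a law satisfying Assumption 1, with $\mathcal W$ correct, under which $n^{1/2}(\check\psi_n-\psi)$ is not bounded in probability. The same holds with $\mathcal Q$ in place of $\mathcal W$.*

The proof adapts the mixtures of Robins et al. (2009), who found the corresponding threshold for Hölder classes. It superposes them to obtain a single unfavourable law, in the manner of Ritov & Bickel (1990).

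## 4. Examples of working models

### 4.1. Logistic and Cox models

Take the working models of Maltzahn et al. (2026):
$$
w(u)=(1+e^{-\xi^{\mathsf T}\tilde W})\exp\int_0^uU(s)\,e^{\beta^{\mathsf T}\tilde X(s)}\,\mathrm d\Lambda(s).
$$
Here $U$ indicates that absorption has not occurred, $\tilde W$ and $\tilde X$ are bounded summaries of the history, and $\tilde X$ has finite variation. The pair $(\xi,\beta)$ ranges over a compact set. The baseline hazard $\Lambda'$ is any nonnegative measurable function below a fixed bound.

Let $\rho(u)$ be one plus the total variation of $\tilde X$ on $[0,u]$. Integration by parts shows that $(\xi,\beta,\Lambda)\mapsto w$ is Lipschitz into $\|\cdot\|_\rho$ when $\Lambda$ carries the supremum norm. The functions $\Lambda$ form a compact set with entropy $O(1/\epsilon)$, so (a) holds.

Theorem 1 therefore gives efficiency under these models with no assumption on $\eta_0$. If $\tilde X$ consists of baseline variables and state indicators, the moment conditions in Theorems 1 and 2 ask only for two and four moments of the number of transitions.

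### 4.2. Nonparametric models

Suppose that $L_a(u)\in[0,1]^d$. Consider processes $g\{u,Z_a(u),L_a(u)\}$, where for each state $g$ lies in a closed Hölder ball of smoothness $\gamma>(d+1)/2$. Their entropy is $O(\epsilon^{-(d+1)/\gamma})$, so (a) holds with $\rho=1$.

This class can serve as $\mathcal Q$, for instance when $(Z_a,L_a)$ is Markov and dropout depends on the entire past. It can instead serve as a model for the censoring hazard before absorption, since $\lambda\mapsto w_\lambda$ is Lipschitz on bounded sets.

## 5. Discussion

### 5.1. Relation to the earlier assumptions

We have not shown that (1) holds for the weighted regression of Maltzahn et al. (2026). Our estimators use different nuisance fits, for which no such condition is required. Smallness is more restrictive than a general Donsker condition, but only one of the two true nuisance parameters has to lie in a small class. We also assume a known bound on the censoring hazard. The root-$n$ bound is uniform over laws with bounded $\kappa$, whereas efficiency is asserted at each fixed law.

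### 5.2. Implementation

For each outcome the recursion solves at most $n(m+1)$ two-dimensional fixed-point problems. Under (b), the potential is a double sum of kernel values. Under (a), it is built from covering sets and is not intended as a practical algorithm. The estimator depends on the order of the subjects, although its first-order expansion does not. We have not studied its numerical performance.

## Appendix A. The potential function

*Proof of Lemma 1.* It suffices to treat one small class $\mathcal F$, since the average of the two resulting potentials serves for both classes.

Under (b), take $\Phi(S)=\iint\mathsf K\,\mathrm dS\,\mathrm dS$ and $\Phi'(S;x)=2S\{\mathsf K(x,\cdot)\}$. Then (3) holds, and $|S(f)|\le\|f\|_{\mathsf K}\Phi(S)^{1/2}$. Since $\|f\|_\rho\le\|f\|_{\mathsf K}$, the identity from $(\mathcal F,\|\cdot\|_{\mathsf K})$ to $(\mathcal F,\|\cdot\|_\rho)$ is a continuous bijection on a compact set. Its image is therefore compact and its inverse is uniformly continuous, which gives (4).

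Under (a), choose $\epsilon_0>2\sup_f\|f\|_\rho$ and put $\epsilon_l=2^{-l}\epsilon_0$. Let $\mathcal N_l\subset\mathcal F$ be a minimal $\epsilon_l$-net. Put $\mathcal L_0=\mathcal N_0$ and, for $l\ge1$,
$$
\mathcal L_l=\{f-f':\ f\in\mathcal N_l,\ f'\in\mathcal N_{l-1}\cup\mathcal N_l,\ \|f-f'\|_\rho\le3\epsilon_l\}.
$$
Let $p_l=2+\log|\mathcal L_l|$, $a_l=3e\,\epsilon_lp_l^{1/2}$ and $J_r=\sum_{l\ge r}a_l$. The entropy condition gives $J_0<\infty$. Write $|S|_l$ for the $\ell_{p_l}$ norm of $\{S(f)\}_{f\in\mathcal L_l}$, and define
$$
\Phi(S)=J_0^{-1}\sum_{l\ge0}a_l^{-1}|S|_l^2 .
$$

For $p\ge2$, the squared $\ell_p$ norm has a continuous gradient $\nabla$, which satisfies $|\nabla(y)^{\mathsf T}y'|\le2\|y\|_p\|y'\|_p$ and
$$
\|y+y'\|_p^2\le\|y\|_p^2+\nabla(y)^{\mathsf T}y'+(p-1)\|y'\|_p^2
$$
(Dümbgen et al., 2010). Because $|\mathcal L_l|^{1/p_l}\le e$, we have $|\delta_x|_l\le a_lp_l^{-1/2}\rho(x)$. The series for $\Phi$, and its termwise derivative $\Phi'(S;x)$ in the direction $\delta_x$, therefore converge uniformly on bounded sets of measures with a given finite support. Summing the displayed inequality over $l$ gives (3).

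Let $f_l\in\mathcal N_l$ be a nearest point to $f$. Then $f=f_0+\sum_{l\ge1}(f_l-f_{l-1})$, with $f_l-f_{l-1}\in\mathcal L_l$. By the Cauchy–Schwarz inequality,
$$
\sum_{l\ge r}|S|_l\le\{J_rJ_0\Phi(S)\}^{1/2}.
$$
The case $r=0$ gives the first part of (4). If $\|f-f'\|_\rho\le\epsilon_r$ with $r\ge1$, then $f_r-f'_r\in\mathcal L_r$, so $|S(f)-S(f')|\le2\{J_rJ_0\Phi(S)\}^{1/2}$. The second part follows because $J_r\to0$. ∎

## Appendix B. Bounds for the recursion

From now on, $\lesssim$ hides constants that depend only on $b$ and $J$. Let $E_i$ denote expectation given $X_i$ and everything about subjects $1,\dots,i-1$.

Define $(q_{ik},z_{ik})$ for all $k$ by running the recursion along $X_i$ as if subject $i$ were never lost. The added values do not enter $S$ or $T$. The resulting grid processes $q_i$ and $z_i$ depend only on $X_i$ and on earlier subjects, so they are fixed under $E_i$. The same is true of the values of $\Gamma_1$ and $\Gamma_2$ in this run.

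With $s_{i,-1}=0$, put
$$
Y_i=\sum_{k=0}^m(s_{ik}-s_{i,k-1})q_{ik}\le3\rho_i(1)^2,\qquad Y=\sum_iY_i.
$$

**Lemma 3.** *In every sample, the final sums satisfy*
$$
\Phi(S_1)+\Phi(S_2)+\Phi(S_3)+S_4^2+\sum_{i,k}R_{k+1}(\Delta q_k)^2\le2c_0Y.\tag{7}
$$
*Under Assumptions 1 and 2,*
$$
E\{\Phi(T_1)+T_2^2+T_3^2\}\lesssim n\kappa^2.\tag{8}
$$

*Proof.* Put $h_k=q_k(1-q_k)$, so that $(1-2q_k)\Delta q_k=\Delta h_k+(\Delta q_k)^2$. We have $|F_k|\le2$, $F_k^*\le1$ and $v_{k+1}\le B$. By (3) and (5), a step with $R_{k+1}=1$ increases $\Phi(S_1)+\Phi(S_2)+\Phi(S_3)+S_4^2$ by at most
$$
\{\Gamma_1-2c_0\rho_k^2(1-2q_k)\}\Delta q_k+c_0\rho_k^2(\Delta q_k)^2\le-2c_0\rho_k^2\Delta h_k-c_0\rho_k^2(\Delta q_k)^2 .
$$
For each subject these steps form an initial segment of the cells. Since $\rho_k$ is nondecreasing and $0\le h_k\le q_k$, summation by parts over this segment gives
$$
-\sum_k\rho_k^2\Delta h_k\le\sum_k(\rho_k^2-\rho_{k-1}^2)h_k\le Y_i,
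$$
where $\rho_{-1}=0$. This proves (7).

By Assumption 1, $E_i\hat V_k=\exp\sum_{r<k}\int_{I_r}(z_r-\lambda_0)\,\mathrm d\nu$. The mean value theorem gives
$$
E_i(\Delta\hat V_k)=\xi_k\int_{I_k}(z_k-\lambda_0)\,\mathrm d\nu,\qquad B^{-1}\le\xi_k\le B.\tag{9}
$$
Hence $E_i(\Gamma_2\Delta\hat V_k)\le0$ by (5). The probability of loss in $I_k$ is at most $b\nu_k$, so
$$
E_i|\Delta\hat V_k|+E_i(\Delta\hat V_k)^2\lesssim\nu_k.\tag{10}
$$
By (3), each step increases $\Phi(T_1)+T_2^2+T_3^2$ by at most
$$
\Gamma_2\Delta\hat V_k+(\rho_k^2+b^2+1)(\Delta\hat V_k)^2.
$$
These terms are integrable. Indeed, (3) and $\Phi\ge0$ imply $|\Phi'(S;x)|\le2\Phi(S)^{1/2}\rho(x)$ and $\Phi(S+t\delta_x)^{1/2}\le\Phi(S)^{1/2}+|t|\rho(x)$, whence $|\Gamma_2|\lesssim\{\sum_i\rho_i(1)\}^2$. Taking expectations and summing proves (8). ∎

## Appendix C. Universally consistent nuisance estimators

*Proof of Lemma 2.* For each dyadic $s$, choose a countable algebra that generates $\mathcal X_s$. Consider the simple processes with rational values in $[0,1]$ built from sets $\{0\}\times D$ and $(s,t]\times D$. Here $s<t$ are dyadic, and $D$ belongs to the algebra at time $0$ or $s$, respectively.

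These sets generate the predictable $\sigma$-field. By Lebesgue differentiation from the left, every bounded process equals a predictable one almost everywhere. The family is therefore $\|\cdot\|$-dense among processes with values in $[0,1]$, under every law. List it as $g_1,g_2,\dots$, with repetitions, so that $g_1,\dots,g_N$ are grid processes whenever $m\ge N$.

Take zero pilots for the first subject. Given $N=i-1\ge1$ subjects, let $\tilde\lambda_i$ minimize over $\{bg_1,\dots,bg_N\}$ the average of
$$
\{R(0)-e^{-\lambda(0)}\}^2+\int_0^1R\lambda^2\,\mathrm du+2\int_{(0,1]}\lambda\,\mathrm dR.
$$
This loss is bounded. Its expected excess over the loss at $\lambda_0$ is
$$
E\{e^{-\lambda(0)}-e^{-\lambda_0(0)}\}^2+E\int_0^1(\lambda-\lambda_0)^2w_0^{-1}\,\mathrm du,
$$
which lies between two positive multiples of $\|\lambda-\lambda_0\|^2$. By Hoeffding's inequality, the $N$ averages converge uniformly to their means. Density then gives $E\|\tilde\lambda_i-\lambda_0\|^2\to0$ as $i\to\infty$.

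Let $\tilde\eta_i$ minimize over $\{g_1,\dots,g_N\}$ the average of $R(1)w_{\tilde\lambda_i}(1)\int(H-g)^2\,\mathrm d\nu$. Hoeffding's inequality applies uniformly to the $N^2$ possible pairs of hazard and regression. The mean loss equals $\|g-\eta_0\|^2$ plus a constant, up to an error $O(\|\tilde\lambda_i-\lambda_0\|)$. Hence $E\|\tilde\eta_i-\eta_0\|^2\to0$, and (C1) follows.

Let $\tilde w=w_{\tilde\lambda}$ and $\tilde\eta$ be the pilots fitted on the first half of the sample. Let $d_n(f,g)^2$ be the average of $R(1)\int(f-g)^2\,\mathrm d\nu$ over the second half. Its mean $d(f,g)^2$ lies between $B^{-1}\|f-g\|^2$ and $\|f-g\|^2$.

Choose $\hat w$ and $\hat\eta$ to minimize $d_n(\cdot,\tilde w)$ and $d_n(\cdot,\tilde\eta)$ over finite $n^{-1}$-nets of $\mathcal W$ and $\mathcal Q$. Select the model with the smaller minimum.

Markov's inequality gives $d_n(\tilde w,w_0)=o_p(1)$. The map $w\mapsto d_n(w,w_0)$ converges pointwise to $d(w,w_0)$, and it has an $O_p(1)$ Lipschitz constant on the compact set $\mathcal W$. Therefore
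$$
\sup_{w\in\mathcal W}|d_n(w,\tilde w)-d(w,w_0)|=o_p(1),
$$
and likewise for $\mathcal Q$. The limiting minimum is zero for a correct model and, by compactness, positive for a wrong one. This proves (C2). ∎

## Appendix D. Robustness and efficiency

*Proof of Theorem 1.*

**Step 1: preliminaries.** By right-continuity, a correct member of $\mathcal W$ almost surely equals $w_0$ throughout $[0,1)$. A correct member $\eta$ of $\mathcal Q$ satisfies $\eta(u)=E(H\mid\mathcal X_u)$ almost surely for every $u<1$. To see this, approach $u$ from above through times at which the equality holds, and condition on $\mathcal X_u$. When $\mathcal Q$ is correct we take $\eta_0$ to be such a member.

By separability, all correct members of a model almost surely agree along every sampled path. By compactness and (C2), the $\|\cdot\|_\rho$-distance from the fitted member of a correct model to its set of correct members is $o_p(1)$. Hence (4) and Lemma 3 give
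$$
\hat\psi_1(\hat w)-\hat\psi_1(w_0)=o_p(n^{-1/2}),\qquad
\hat\psi_2(\hat\eta)-\hat\psi_2(\eta_0)=o_p(n^{-1/2}),\tag{11}
$$
when $\mathcal W$ and $\mathcal Q$, respectively, are correct.

The sum $S_4+T_3$ telescopes to $\sum_i(\hat V_{i,m+1}H_i-q_{i0})$. Thus
$$
n\{\hat\psi_2(\eta)-\hat\psi_1(w)\}=S_4+T_3-T_1(\eta)-S_1(w).
$$
By (4) and Lemma 3,
$$
E\sup_{w\in\mathcal W,\,\eta\in\mathcal Q}|\hat\psi_2(\eta)-\hat\psi_1(w)|\lesssim\kappa n^{-1/2}.\tag{12}
$$
In view of (11), (12) and (C2), parts 1 and 2 follow once they are proved for $\hat\psi_1(w_0)$ when $\mathcal W$ is correct, and for $\hat\psi_2(\eta_0)$ when $\mathcal Q$ is correct.

**Step 2: $\mathcal W$ is correct.** Put $V_0=1$ and $V_k=V(u_k)$ for $k\ge1$. Summation by parts gives
$$
\mu(w_0,q)=q_0+\sum_{k=0}^mV_{k+1}\Delta q_k=H+\int(H-q)\,\mathrm dV.\tag{13}
$$
The difference $w_0(u_{k+1})-w_0(u_k)$ is zero for $k=0$ and at most $bB/m$ otherwise. The Cauchy–Schwarz inequality and the last term on the left of (7) therefore give
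$$
\Big|n\hat\psi_1(w_0)-\sum_i\mu_i(w_0,q_i)\Big|\lesssim(nY/m)^{1/2}.\tag{14}
$$
Apply the same comparison to $S_2(w_0)$ and $S_3(w_0)$, and bound these two quantities by (4) and (7). Since $m\ge n$, we obtain
$$
\Big|\sum_{i,k}V_{k+1}F_k\Delta q_k\Big|+\Big|\sum_{i,k}V_{k+1}F_k^*\Delta q_k\Big|\lesssim Y^{1/2}.\tag{15}
$$
By (2) and (13), the variables $\mu_i(w_0,q_i)-\psi$ are bounded martingale differences. Together with (14) and $E(Y)\le3n\kappa^2$, this gives part 1.

Since $E_iV_{k+1}=1$, and both $\tilde\eta_i$ and $q_i$ are adapted,
$$
\begin{aligned}
E\sum_kV_{k+1}F_k\Delta q_k
&=E\int(\tilde\eta_i-q_i)(H_i-q_i)\,\mathrm d\nu\\
&=E\int(\tilde\eta_i-q_i)(\eta_0-q_i)\,\mathrm d\nu\\
&\ge\tfrac12E\big(\|q_i-\eta_0\|^2-\|\tilde\eta_i-\eta_0\|^2\big).
\end{aligned}
$$
By (15), it follows that $n^{-1}\sum_iE\|q_i-\eta_0\|^2\lesssim e_n^2+\kappa n^{-1/2}\to0$. By (2), the martingale
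$$
\sum_i\{\mu_i(w_0,q_i)-\mu_{0i}\}=\sum_i\int(\eta_0-q_i)\,\mathrm dV_i
$$
has second moment $o(n)$. With (14) and $m/n\to\infty$, this gives part 2.

**Step 3: the fitted weights are consistent.** This step does not require a correct model. By (9),
$$
E(T_2)=\sum_iE\int\xi\,(z_i-\tilde\lambda_i)(z_i-\lambda_0)\,\mathrm d\nu
\ge\sum_iE\Big\{\frac{\|z_i-\lambda_0\|^2}{2B}-\frac{B\|\tilde\lambda_i-\lambda_0\|^2}{2}\Big\}.
$$
Put $D_i=\max_k|\hat V_{ik}-V_{ik}|$. Then $D_i\le B$ and $D_i\le B\int|z_i-\lambda_0|\,\mathrm d\nu$. By (8),
$$
n^{-1}\sum_iE(D_i^2)\lesssim e_n^2+\kappa n^{-1/2}\to0.\tag{16}
$$

**Step 4: $\mathcal Q$ is correct.** Let $\bar\eta_k=E(H\mid\mathcal X_{u_k})$, so that $\bar\eta_1=\bar\eta_0$ and $\bar\eta_{m+1}=H$. Put $\Omega=\sum_k(\Delta\bar\eta_k)^2$. Orthogonality of the increments gives $E(\Omega)\le1$ and
$$
E(\Omega^2)\le2\sum_kE\Big[(\Delta\bar\eta_k)^2\Big\{(\Delta\bar\eta_k)^2+E\Big(\sum_{r>k}(\Delta\bar\eta_r)^2\,\Big|\,\mathcal X_{u_{k+1}}\Big)\Big\}\Big]\le4.
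$$
By summation by parts, a subject contributes $\bar\eta_0+\sum_{k=1}^m\hat V_{k+1}\Delta\bar\eta_k$ to $n\hat\psi_2(\eta_0)$. Define $M(\hat V)=\sum_{k=1}^m\hat V_k\Delta\bar\eta_k$. By (10), the contribution differs from $\bar\eta_0+M(\hat V)$ by a variable whose mean absolute value is
$$
\lesssim m^{-1}\sum_kE|\Delta\bar\eta_k|\le m^{-1/2}.
$$

By Assumption 1, the law of $(R_1,\dots,R_k)$ given $X$ is $\mathcal X_{u_k}$-measurable. Thus $\bar\eta_k$ remains a martingale when these indicators and the earlier subjects are added to its filtration. Consequently the $M_i(\hat V)$ are martingale differences in $i$, with second moments at most $B^2$. The $\bar\eta_{i0}$ are independent and bounded, with mean $\psi$. Part 1 follows.

The same arguments apply with $V$ in place of $\hat V$. In that case the contribution is $\mu(w_0,\bar\eta)$, where $\bar\eta$ is the grid process with values $\bar\eta_k$. Since $\|\bar\eta-\eta_0\|^2\le m^{-1}E(\Omega)$, (2) gives
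$$
E|\mu_0-\bar\eta_0-M(V)|\lesssim m^{-1/2}=o(n^{-1/2}).
$$
Finally, by (16) and Jensen's inequality,
$$
E\Big[\sum_i\{M_i(\hat V)-M_i(V)\}\Big]^2\le\sum_iE(D_i^2\Omega_i)\lesssim\sum_i\{E(D_i^2)\}^{1/2}=o(n).
$$
This gives part 2.

**Step 5: part 3.** By (4), (8) and (16), $\hat\psi_2(\hat\eta)=P_n\{V(1)H\}+o_p(1)$, which converges to $\psi$. By (12), so does $\hat\psi$.

The total variation of $R(w_{\tilde\lambda}-w_0)$ is $\lesssim\int|\tilde\lambda-\lambda_0|\,\mathrm d\nu$. Together with (2), this yields
$$
n^{-1}\sum_iE|\mu_i(w_{\tilde\lambda_i},\tilde\eta_i)-\mu_{0i}|\lesssim e_n.
$$
All these variables are bounded, so the sample variance is consistent. ∎

## Appendix E. Convergence of the curves

*Proof of Theorem 2.* Let $\mathcal H_l$ be the collection of the $2^l$ outcomes used at level $l$ of (6). Each has mean at most $c_12^{-\alpha l}$. Put
$$
\tau_l^2=2^{-\alpha l/2}+n^{-1/4}\ell_n^{1/2}.
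$$
The $O_p$ terms below are uniform over the fewer than $2^{\ell_n+1}$ outcomes in $\bigcup_{l\le\ell_n}\mathcal H_l$.

**Step 1: small outcomes have small predictions.** With $F^*_{-1}=0$, summation by parts gives, for each subject,
$$
\sum_k(F_k^*-F_{k-1}^*)q_k=F_m^*H-\sum_kV_{k+1}F_k^*\Delta q_k+\zeta,\qquad
\zeta=\sum_k(V_{k+1}-1)F_k^*\Delta q_k.
$$
We have $E_i\zeta_i=0$. Also $|\zeta_i|\lesssim1$, because $(V_{k+1}-1)F_k^*$ has bounded variation and $q_k\in[0,1]$. The Azuma–Hoeffding inequality and a union bound give $\sum_i\zeta_i=O_p\{(n\ell_n)^{1/2}\}$. In the same way,
$$
P_nH\le c_12^{-\alpha l}+O_p\{(\ell_n/n)^{1/2}\}\qquad(H\in\mathcal H_l).
$$

Write $s_k=n^{1/4}F_k^*+(s_k-n^{1/4})_+$, a sum of two nondecreasing sequences. By (15) and $Y\le3\sum_i\rho_i(1)^2$,
$$
n^{-1}Y\le P_n(s_mH)+P_n(s_m-n^{1/4})_++O_p(n^{-1/4}\ell_n^{1/2}).
$$
The fourth moment condition gives $P_ns_m^2=O_p(1)$. The first term is therefore $O_p(1)(P_nH)^{1/2}$, and the second is $O_p(n^{-1/4})$. So for every $\varepsilon>0$ there is a constant $K$ such that, for large $n$, with probability at least $1-\varepsilon$,
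$$
Y+\sum_iH_i\le Kn\tau_l^2\qquad\text{for all }l\le\ell_n\text{ and }H\in\mathcal H_l.\tag{17}
$$

**Step 2: the error of each increment.** Below, $K'$ denotes constants that depend only on $K$, $c_1$, $b$ and $J$. On the event (17), inequalities (4), (7) and (14) give
$$
\Big|n\hat\psi[H]-\sum_i\mu_i(w_0,q_i)\Big|\le K'n^{1/2}\tau_l.
$$
Reveal $X_1,R_1,X_2,R_2,\dots$ in this order, where $R_i$ here denotes the coarsening process of subject $i$. By (13), $\sum_i\{\mu_i(w_0,q_i)-E(H)\}$ is a martingale with bounded increments $H_i-E(H)$ and $\int(H_i-q_i)\,\mathrm dV_i$. We have $\int(H_i-q_i)^2\,\mathrm d\nu\le2H_i+Y_i$. By (2), the predictable variation is therefore at most $K'n\tau_l^2$ on (17).

Freedman's (1975) inequality states that a martingale $M$, started at zero and with increments bounded by $c$, satisfies
$$
\mathrm{pr}(|M|\ge x,\ \langle M\rangle\le y)\le2\exp[-x^2/\{2(y+cx)\}].
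$$
Take $x=l\,n^{1/2}\tau_l$. Uniformly in $l\le\ell_n$ we have $x=o(n\tau_l^2)$, so for large $n$ the bound is at most $2e^{-l^2/K'}$.

Fix $r$. Outside an event of probability at most $\varepsilon+\sum_{l>r}2^{l+1}e^{-l^2/K'}$,
$$
\begin{aligned}
\sum_{r<l\le\ell_n}\max_{H\in\mathcal H_l}n^{1/2}|\hat\psi[H]-E(H)|
&\le\sum_{r<l\le\ell_n}(l+K')\tau_l\\
&\le\sum_{l>r}(l+K')2^{-\alpha l/4}+o(1).
\end{aligned}\tag{18}
$$

**Step 3: the limit.** Let $\mathbb G_n(t)=n^{1/2}\{\hat\psi(t)-\psi(t)\}$ and $t_r=2^{-r}\lfloor2^rt\rfloor$. By (6), $\sup_t|\mathbb G_n(t)-\mathbb G_n(t_r)|$ is at most twice the left side of (18), plus $c_1n^{1/2}2^{-\alpha\ell_n}=o(1)$. Thus, for every $\delta>0$,
$$
\lim_{r\to\infty}\limsup_{n\to\infty}\mathrm{pr}\Big\{\sup_t|\mathbb G_n(t)-\mathbb G_n(t_r)|>\delta\Big\}=0.\tag{19}
$$
The map $H\mapsto\mu_0$ is linear. Theorem 1, applied to finitely many outcomes, therefore gives the stated expansion at each dyadic time.

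By (2), $\mathrm{var}(\mu_{0,t}-\mu_{0,s})\lesssim E(H_t-H_s)^2\le c_1|t-s|^\alpha$. With (19), this extends the expansion to every $t$. It also shows, by Kolmogorov's criterion, that $\mathbb G$ has a continuous version.

For fixed $r$, the central limit theorem gives weak convergence of $t\mapsto\mathbb G_n(t_r)$ to $t\mapsto\mathbb G(t_r)$. The latter tends uniformly to $\mathbb G$ as $r\to\infty$, and (19) completes the proof. ∎

## Appendix F. The lower bound

*Proof of Theorem 3.* By the condition on $\mathcal E$, we can choose $1/2\ge\epsilon_l\downarrow0$ and integers $k_l\ge2k_{l-1}$ with
$$
2k_l\le\mathcal E(2\epsilon_l),\qquad \epsilon_l^2k_l\ge2^{8l}.
$$
For the statement about $\mathcal W$, put $(\alpha_l,\beta_l)=(\epsilon_l,1/2)$. For $\mathcal Q$, put $(\alpha_l,\beta_l)=(1/2,\epsilon_l)$.

Let $W=(l,j,\sigma)$, where $l\ge1$, $1\le j\le k_l$ and $\sigma=\pm1$. The pair $(l,j)$ has probability $2^{-l}/k_l$. Given signs $\theta_l$ and $\varsigma_{lj}$, set
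$$
\mathrm{pr}(\sigma\mid l,j)=\frac{2+\alpha_l\sigma\varsigma_{lj}}4,\qquad
w_0=2+\alpha_l\sigma\varsigma_{lj},\qquad
\eta_0=\frac{1+\beta_l\theta_l\sigma\varsigma_{lj}}2 .
$$
There is no censoring. In arm $a$ the process stays in state 1 until time 1, when it moves to state 2 with probability $\eta_0$. In the other arm it is constant. Assumption 1 holds because $1\le w_0\le5/2<e$, and
$$
\psi=\frac12+\frac18\sum_l2^{-l}\epsilon_l\theta_l .
$$

Let $\mathcal W$ consist of all these $w_0$ in the first case, and let $\mathcal Q$ consist of all these $\eta_0$ in the second. The class is compact, and its entropy is zero for $\epsilon\ge2\epsilon_1$. For $2\epsilon_{l+1}\le\epsilon<2\epsilon_l$, fixing the functions on the first $l$ blocks gives an $\epsilon$-net. The entropy is thus at most $\sum_{r\le l}k_r\le2k_l\le\mathcal E(\epsilon)$.

Give all signs independent uniform priors. Fix $l$, and condition on the signs outside block $l$. Within each pair $(l,j)$, a subject is in arm $a$ with probability $1/2$. A subject outside arm $a$ supplies the sign $\sigma$, which has mean $\alpha_l\varsigma_{lj}$. A subject in arm $a$ supplies the sign $\sigma(2H-1)$, which has mean $\beta_l\theta_l\varsigma_{lj}$, together with an independent uniform sign.

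Call an observation *strong* if its amplitude is the one fixed at $1/2$, and *weak* otherwise. After reparametrization the two means are $t_j/2$ and $\epsilon_l\theta_lt_j$, where the $t_j$ are uniform signs independent of $\theta_l$.

Reveal $t_j$ for every pair that contains a strong observation. Only the weak observations in these pairs then have a law that depends on $\theta_l$. Their expected number is at most $n^2/k_l$. Each contributes
$$
\epsilon_l\log\{(1+\epsilon_l)/(1-\epsilon_l)\}\le4\epsilon_l^2
$$
to the Kullback–Leibler divergence between $\theta_l=1$ and $\theta_l=-1$.

At sample size $n_l=\lfloor k_l^{1/2}/(4\epsilon_l)\rfloor$ the divergence is at most $1/4$. By Pinsker's inequality, every test of $\theta_l$ then errs with probability at least $1/4$. The prior mean of
$$
\mathrm{pr}\big(|\check\psi_{n_l}-\psi|\ge2^{-l}\epsilon_l/8\big)
$$
is therefore at least $1/4$ for every $l$. By the reverse Fatou lemma, some fixed choice of signs makes the upper limit of these probabilities at least $1/4$. Finally, $n_l^{1/2}2^{-l}\epsilon_l$ is of order $2^{-l}(\epsilon_l^2k_l)^{1/4}\ge2^l$, which tends to infinity. ∎
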